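# The price of arbitrary scaling factors in splitting methods for systems of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of three-operator monotone inclusions in infinite-dimensional Hilbert spaces when each resolvent is available at one prescribed scaling factor only, and we determine what poorly chosen factors cost. Methods are deterministic, know bounds on a primal–dual solution and on the linear operators, and evaluate the resolvents in $N$ parallel rounds. Error is measured by the restricted gap of the characteristic operator. With the best factors, the minimax error lies between $\Lambda/(N+1)$ and $\Lambda/N$ for an explicit $\Lambda$.

We prove a dichotomy for every class of maximal monotone operators that contains the sub-differentials and is closed under inverses, positive multiples, sums, linear compositions and pointwise limits. If the class does not contain the rotation of the plane by a right angle, then the minimax error is $(1+o(1))\Lambda/N$ for all fixed positive factors. If it does, then the minimax error has exact order $\Gamma/N$, where $\Gamma$ grows linearly with the mismatch of the factors. For sub-differentials, the exact order is $\Lambda/N+\Gamma/N^2$ for every $N$, and an explicit single-loop method attains it.

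*Keywords:* Monotone inclusion; Characteristic operator; Splitting methods; Scaling factor; Minimax rate

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. The subject of this article is the system

$$0\in \bar A_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{l=1}^nQ_lx_l-q\Big),\qquad i=1,\dots,n, \tag{1}$$

in which $\bar A_i$, $A_i$, $B$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$. A splitting method reaches each monotone operator $A$ through a resolvent $(\alpha I+A)^{-1}$. The number $\alpha>0$ is its scaling factor.

Dong [7] extended the Douglas–Rachford method [15] and the method of He and Han [11] to (1). He proved weak convergence for arbitrary positive factors, with $\bar A_i$ and $A_i$ sharing one, and he singled out this freedom as the main feature of his method. Projective splitting [8] has a similar freedom.

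These results do not say what the freedom costs. For $0\in\bar A(x)+A(x)$, with primal and dual solutions of norms $R$ and $S$, the standard ergodic bound for the Douglas–Rachford method has order $(\alpha R^2+S^2/\alpha)/N$; see [4,6]. A factor that misses $S/R$ by a ratio $\kappa$ therefore multiplies the bound by about $\kappa$. The usual remedy is to change the factor [1,16]. This is expensive when the resolvent rests on a stored factorization, and impossible when it is supplied as a fixed map.

We ask whether a method confined to arbitrary prescribed factors, one for each of the $2n+1$ operators, can be as fast as the best method with the best factors. We work with the restricted gap, known bounds on a solution, and deterministic methods that call the resolvents in parallel rounds. For classes of operators with the closure properties of Definition 2, the answer is as follows.

- If the class excludes the rotation of the plane by a right angle, then the factors affect neither the order of the minimax error nor its leading constant. This covers 3-cyclically monotone operators and operators with a common angle bound, which need not have a potential.
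- If the class contains that rotation, then no method avoids the multiplicative loss.
- For sub-differentials, the loss is an additive term of exact order $\Gamma/N^2$. In $N$ rounds, every factor may be wrong by a ratio up to $N$, in either direction, at the cost of an absolute constant.

Our methods place a linear filter around each resolvent. With one call per round, the filter produces pairs that satisfy the resolvent equation for a different factor. These pairs need not lie on the graph of the operator, but they satisfy its monotonicity inequality after summation. The tuning is thus moved from the resolvents into scalar coefficients, which still use the bounds on the solution.

## 2. Preliminaries

We identify an operator with its graph and use standard facts from [2]. For points $(v_k,b_k)$ of a monotone operator, put $\mu_{kl}:=\langle b_k-b_l,v_k-v_l\rangle\ge0$. Let $J$ be the rotation of $\mathbb R^2$ with $Je_1=e_2$ and $Je_2=-e_1$.

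**Definition 1.** Let $\nu\ge1$. A monotone operator is *$\nu$-triangle bounded* if any three of its points satisfy

$$\langle b_1-b_2,v_2-v_3\rangle\le\nu(\mu_{12}+\mu_{23}+\mu_{13}). \tag{2}$$

With $\nu\mu_{13}$ on the right, (2) becomes the angle boundedness of Brézis and Browder [3]. With $\mu_{13}$ on the right, it becomes 3-cyclic monotonicity, which every sub-differential has. Inequality (2) is preserved by translations, sums and inverses. For inverses, interchange the points 1 and 3.

**Definition 2.** A class $\mathcal C$ of maximal monotone operators on real Hilbert spaces is *admissible* if it contains

- (a) the sub-differential of every closed proper convex function;
- (b) $M^{-1}$ and $tM$, for $M\in\mathcal C$ and $t>0$;
- (c) $L^*ML+M'$, for $M,M'\in\mathcal C$ and bounded linear $L$, whenever this operator is maximal monotone;
- (d) every maximal monotone map $\mathbb R^2\to\mathbb R^2$ that is a pointwise limit of single-valued members of $\mathcal C$.

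By (a)–(c), such a class is closed under translations of graphs. The class of all maximal monotone operators is admissible. So are the class $\mathcal S$ of sub-differentials and the classes of maximal monotone operators that are $p$-cyclically monotone, angle bounded, or triangle bounded, for fixed $p\ge3$ or $\nu\ge1$. These smaller classes exclude $J$, which violates (2) at $e_1,e_2,0$.

**Lemma 1.** *If $\mathcal C$ is admissible and $J\notin\mathcal C$, then all members of $\mathcal C$ are $\nu$-triangle bounded for a single $\nu$.*

**Proof.** Suppose that, for each $k\ge1$, three points of some $M\in\mathcal C$ violate (2) with $\nu=k$. For small $\varepsilon>0$, so do the points $(v_i+\varepsilon b_i,b_i)$ of $(M^{-1}+\varepsilon I)^{-1}\in\mathcal C$. We may therefore assume that $M$ is everywhere defined and Lipschitz continuous.

Let $Le_i:=v_i-v_3$ for $i=1,2$, and set

$$F_k(\xi):=\frac{L^*\big(M(v_3+L\xi)-b_3\big)}{\langle b_1-b_2,v_2-v_3\rangle},\qquad \xi\in\mathbb R^2 .$$

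Then $F_k\in\mathcal C$, $F_k(0)=0$ and $\langle F_ke_1-F_ke_2,e_2\rangle=1$. The three numbers

$$\langle F_ke_1,e_1\rangle,\qquad \langle F_ke_2,e_2\rangle,\qquad \langle F_ke_1-F_ke_2,e_1-e_2\rangle$$

lie in $[0,1/k]$. Hence $F_ke_i\to Je_i$.

Let $\Omega$ be the triangle with vertices $0,e_1,e_2$. Since $F_k-J$ is monotone, there are positive $\varepsilon_k\to0$ such that

$$\langle (F_k-J)\xi,\xi'-\xi\rangle\le\langle (F_k-J)\xi',\xi'-\xi\rangle\le\varepsilon_k$$

for every $\xi\in\Omega$ and every vertex $\xi'$. The left side is affine in $\xi'$, so it is at most $\varepsilon_k$ for all $\xi'\in\Omega$. This gives $\|(F_k-J)\xi\|\le\varepsilon_k/\operatorname{dist}(\xi,\partial\Omega)$ in the interior of $\Omega$.

Fix an interior point $\xi_0$. The maps $\xi\mapsto\varepsilon_k^{-1/2}\big(F_k(\xi_0+\varepsilon_k^{1/2}\xi)-J\xi_0\big)$ belong to $\mathcal C$ and converge pointwise to $J$. By (d), $J\in\mathcal C$, a contradiction. □

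Write $Qx:=\sum_iQ_ix_i$ and $v:=(x,a,u)$. The characteristic operator of (1) from [7] is $T=M+K$, where

$$M(v):=\prod_i\bar A_i(x_i)\times\prod_iA_i^{-1}(a_i)\times\big(B^{-1}(u)+q\big),\qquad Kv:=(a+Q^*u,\,-x,\,-Qx).$$

The operator $K$ is skew, and $x$ solves (1) exactly when $0\in T(x,a,u)$ for some $a,u$. We denote the $2n+1$ blocks of $v$ and $M$ by $v_j$ and $M_j$. The blocks $x_i$ are *primal*, and the others are *dual*.

Evaluating $(\alpha I+A)^{-1}$ is equivalent to evaluating $(\alpha^{-1}I+A^{-1})^{-1}$. Prescribing one factor for each operator in (1) thus amounts to prescribing numbers $\lambda_j>0$ and giving access to the maps $(\lambda_jI+M_j)^{-1}$.

## 3. Main results

In this section, we fix the model, state the two theorems and describe the methods.

**Assumption 1.** Positive numbers $c_i,R_i,S_i,U$ are given such that $\|Q_i\|\le c_i$ and $T$ has a zero $v^*$ in

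$$\mathcal B:=\{v:\ \|x_i\|\le R_i,\ \|a_i\|\le S_i\ (i=1,\dots,n),\ \|u\|\le U\}.$$

We attach two numbers to each block.

| block $j$ | $x_i$ | $a_i$ | $u$ |
|---|---|---|---|
| $r_j$ | $R_i$ | $S_i$ | $U$ |
| $G_j$ | $S_i+c_iU$ | $R_i$ | $\sum_ic_iR_i$ |

On $\mathcal B$ we have $\|v_j\|\le r_j$ and $\|(Kv)_j\|\le G_j$. Define the *balanced factors* $\sigma_j:=G_j/r_j$, the ratios $\kappa_j:=\lambda_j/\sigma_j$, and

$$\Lambda:=\sum_iR_i(S_i+c_iU)=\frac12\sum_jr_jG_j,\qquad \Gamma:=\sum_j\max\Big\{\lambda_jr_j^2,\frac{G_j^2}{\lambda_j}\Big\}=\sum_j\max\{\kappa_j,\kappa_j^{-1}\}\,r_jG_j .$$

Thus $\Lambda$ is independent of the factors, and $\Gamma/(2\Lambda)\ge1$ is their weighted mean mismatch.

We measure error by the restricted gap (cf. [18])

$$\operatorname{gap}(v):=\sup\{\langle s',v-v'\rangle:\ (v',s')\in T,\ v'\in\mathcal B\}.$$

It is nonnegative and vanishes at the zeros of $T$.

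An *$N$-round method* knows $Q$, $q$, the factors and the numbers in Assumption 1. In each round it submits one point to each of the $2n+1$ resolvents. After round $N$ it returns a point $\bar v$. The submitted points and $\bar v$ may be arbitrary deterministic functions of the answers from earlier rounds.

Let $\mathcal E_N(\mathcal C)$ be the infimum, over such methods, of the supremum of $\operatorname{gap}(\bar v)$ over all systems (1) that satisfy Assumption 1 and have operators in $\mathcal C$. In this definition all spaces are $\ell^2$. The upper bounds below hold in arbitrary Hilbert spaces.

**Theorem 1.** *Let $\mathcal C$ be admissible, let the factors $\lambda_j$ be any positive numbers, and let $N\ge1$.*

*(i) If $J\notin\mathcal C$, then*

$$\frac{\Lambda}{N+1}\le\mathcal E_N(\mathcal C)\le\frac{\Lambda}{N}+\frac{C}{N^{4/3}},$$

*where $C$ depends only on the factors, the numbers in Assumption 1 and the constant $\nu$ of Lemma 1.*

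*(ii) If $J\in\mathcal C$, then*

$$\frac{\Gamma}{128(N+1)}\le\mathcal E_N(\mathcal C)\le\frac{\Gamma}{2N}.$$

*The bounds $\Lambda/(N+1)\le\mathcal E_N(\mathcal C)\le\Gamma/(2N)$ hold in both cases. The lower one remains valid for methods that choose new factors in every round.*

For balanced factors, $\Gamma/(2N)=\Lambda/N$. So in case (i), any fixed factors are asymptotically as good as the best ones.

**Theorem 2.** *For all positive factors and all $N\ge1$,*

$$\max\Big\{\frac{\Lambda}{N+1},\ \frac{\Gamma}{256(N+1)^2}\Big\}\le\mathcal E_N(\mathcal S)\le\frac{2\Lambda}{N}+\frac{\Gamma}{N^2}.$$

*More precisely, let Assumption 1 hold, let $M_j=\partial h_j$, and put $h(v):=\sum_jh_j(v_j)$. Fix an integer $1\le m\le N$ and set $w_k:=(\min\{k,m\}+1)/2$. Then Algorithms 1 and 2 below return a point $\bar v$ with*

$$h(\bar v)-h(v')+\langle Kv',\bar v\rangle\le\frac{2m\Lambda+\Gamma}{m(2N-m)}\qquad\text{for all }v'\in\mathcal B\cap\operatorname{dom}h. \tag{3}$$

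All our methods share one outer iteration. Put $D:=\operatorname{diag}(\sigma_jI)$.

**Algorithm 1.** Outer iteration

Step 0. Choose weights $1=w_1\le\dots\le w_N$. Set $y^1=z^1=0$ and $k:=1$.

Step 1. Compute $p^k:=Dy^k-Kz^k$. For each block, use Algorithm 2 or 3 to obtain a pair with

$$\sigma_j\hat v_j^k+\hat b_j^k=p_j^k. \tag{4}$$

Step 2. If $k=N$, stop. Otherwise set

$$(y^{k+1},z^{k+1}):=\frac{w_k}{w_{k+1}}\big(z^k,\ 2\hat v^k-y^k\big),$$

increase $k$ by one and return to Step 1.

Each iteration applies $Q$ and $Q^*$ once. The next two algorithms meet (4) with one resolvent call at the prescribed factor. They act on a single block, so we drop the index $j$.

**Algorithm 2.** Short filter

*Case $\kappa\ge1$.* Start from $v^0=\eta^0=0$. Given $p^k$, put $\rho_k:=\kappa w_k/(w_k+\kappa-1)$ and find $(v^k,b^k)\in M$ with

$$\lambda v^k+b^k=p^k+\frac{\lambda-\sigma}{w_k}\,\eta^{k-1}+\lambda\Big(1-\frac1{\rho_k}\Big)v^{k-1}.$$

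Then set

$$\hat v^k:=v^{k-1}+\rho_k(v^k-v^{k-1}),\qquad \hat b^k:=b^k+\frac{\lambda-\sigma}{w_k}(\hat v^k-\eta^{k-1}),\qquad \eta^k:=2\hat v^k-\eta^{k-1},$$

and record $(\tilde v^k,\tilde b^k):=(\hat v^k,b^k)$.

*Case $\kappa<1$.* Apply the first case to $M^{-1},1/\lambda,1/\sigma,p^k/\sigma$ in place of $M,\lambda,\sigma,p^k$. Interchange the two entries of each resulting pair.

In both cases the output is $\bar v:=W^{-1}\sum_{k=1}^Nw_k\tilde v^k$, where $W:=\sum_{k=1}^Nw_k$.

Equation (4) holds because $\sigma+(\lambda-\sigma)/w_k=\lambda/\rho_k$.

**Algorithm 3.** Long filter

Take polynomials $\Phi(\zeta)=\sum_i\phi_i\zeta^i$ and $\Psi(\zeta)=\sum_i\psi_i\zeta^i$ as follows. If $\kappa>1$, use those of Lemma 4 below. If $\kappa<1$, use those for $1/\kappa$, interchanged. If $\kappa=1$, use $\Phi=\Psi=1$.

Start from a point $(v^0,b^0)\in M$, and put $(v^k,b^k):=(v^0,b^0)$ for $k<0$. Given $p^k$, find $(v^k,b^k)\in M$ with

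$$\lambda v^k+b^k=\frac1{\psi_0}\Big(p^k-\sum_{i\ge1}(\sigma\phi_iv^{k-i}+\psi_ib^{k-i})\Big),$$

and set

$$\hat v^k:=\sum_{i\ge0}\phi_iv^{k-i},\qquad \hat b^k:=\sum_{i\ge0}\psi_ib^{k-i}. \tag{5}$$

Here (4) holds because $\phi_0=\kappa\psi_0$. The starting point and the output are specified at the end of Section 4.

## 4. Rates of convergence

In this section, we prove the upper bounds. The first lemma uses nothing about the pairs except (4).

**Lemma 2.** *For every $v'\in\mathcal B$, Algorithm 1 satisfies*

$$\sum_{k=1}^Nw_k\langle\hat b^k+Kv',\hat v^k-v'\rangle\le w_N\Lambda. \tag{6}$$

**Proof.** Let $c_{jl}=c_{lj}$ equal $1$ for the pair of blocks $\{x_i,a_i\}$, $c_i$ for $\{x_i,u\}$, and $0$ otherwise. These numbers bound the norms of the blocks of $K$, and $\sum_lc_{jl}r_l=G_j$. Hence, with $\|y\|_D^2:=\langle Dy,y\rangle$,

$$2|\langle Ky,z\rangle|\le\sum_{j,l}c_{jl}\Big(\frac{r_j}{r_l}\|y_l\|^2+\frac{r_l}{r_j}\|z_j\|^2\Big)=\|y\|_D^2+\|z\|_D^2 .$$

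The quadratic function

$$\mathcal N(y,z):=\|y-v'\|_D^2+\|z-v'\|_D^2+2\langle K(y-v'),z-v'\rangle$$

is therefore nonnegative and convex. Also $\mathcal N(0,0)=2\|v'\|_D^2\le4\Lambda$.

Put $z^+:=2\hat v^k-y^k$. By (4),

$$\hat b^k+Kv'=\tfrac12D(y^k-z^+)-K(z^k-v').$$

Take the inner product with $\hat v^k-v'=\frac12(y^k-v')+\frac12(z^+-v')$. Since $K$ is skew,

$$4\langle\hat b^k+Kv',\hat v^k-v'\rangle=\mathcal N(y^k,z^k)-\mathcal N(z^k,z^+).$$

For $k<N$, convexity gives

$$w_{k+1}\mathcal N(y^{k+1},z^{k+1})\le w_k\mathcal N(z^k,z^+)+(w_{k+1}-w_k)\mathcal N(0,0).$$

Summation bounds the left side of (6) by $w_N\mathcal N(0,0)/4$. □

**Lemma 3.** *Consider Algorithm 2 on one block.*

*(i) If $\|v'\|\le r$ and $\|b'\|\le G$, then*

$$\sum_{k=1}^Nw_k\langle\tilde b^k-b',\tilde v^k-v'\rangle\le\sum_{k=1}^Nw_k\langle\hat b^k-b',\hat v^k-v'\rangle+\frac{\max\{\kappa,\kappa^{-1}\}-1}{4}\,rG .$$

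*(ii) If $M=\partial h$ and $w_{k+1}-w_k\le\frac12$ for all $k<N$, then, with $\bar b:=W^{-1}\sum_kw_k\tilde b^k$,*

$$\sum_{k=1}^Nw_k\langle\tilde b^k,\tilde v^k\rangle\ge W\big(h(\bar v)+h^*(\bar b)\big).$$

**Proof.** Passing to $M^{-1}$ interchanges $v$ with $b$, $r$ with $G$, and $h$ with $h^*$. Both statements are invariant under this change, so assume $\kappa\ge1$.

(i) We have $\tilde v^k=\hat v^k$ and

$$w_k\langle\hat b^k-\tilde b^k,\hat v^k-v'\rangle=\frac{\lambda-\sigma}4\big(\|\eta^k-v'\|^2-\|\eta^{k-1}-v'\|^2\big).$$

The sum of these terms is at least $-(\lambda-\sigma)r^2/4=-(\kappa-1)rG/4$.

(ii) Note that $\rho_1=1$ and $\rho_k\ge1$. Since $b^k\in\partial h(v^k)$,

$$\begin{aligned}\langle\tilde b^k,\tilde v^k\rangle&=\langle b^k,v^k\rangle+(\rho_k-1)\langle b^k,v^k-v^{k-1}\rangle\\&\ge h^*(b^k)+\rho_kh(v^k)-(\rho_k-1)h(v^{k-1}),\end{aligned}$$

where the last term is absent for $k=1$. In the weighted sum of these inequalities, $h(v^k)$ has the coefficient

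$$\omega_k:=w_k\rho_k-w_{k+1}(\rho_{k+1}-1)\quad(k<N),\qquad \omega_N:=w_N\rho_N .$$

The ratio $\rho_k/w_k$ is nonincreasing and at most $1$. Hence

$$w_{k+1}\rho_{k+1}-w_k\rho_k\le w_{k+1}^2-w_k^2\le w_{k+1},$$

so $\omega_k\ge0$. Moreover $\sum_k\omega_k=W$ and $\sum_k\omega_kv^k=W\bar v$. Jensen's inequality for $h$ and $h^*$ completes the proof. □

**Proof of (3) and of the bound $\Gamma/(2N)$.** Let $v'\in\mathcal B$. Apply Lemma 3(i) to each block with $b'=-(Kv')_j$, and use (6):

$$\sum_{k=1}^Nw_k\langle\tilde b^k+Kv',\tilde v^k-v'\rangle\le w_N\Lambda+\frac{\Gamma-2\Lambda}4. \tag{7}$$

For general maximal monotone operators, take $w_k\equiv1$. Then $\rho_k\equiv1$, so $(\tilde v^k,\tilde b^k)\in M$. By monotonicity, the left side of (7) is at least $N\langle s',\bar v-v'\rangle$ for every $s'\in T(v')$. Thus

$$\operatorname{gap}(\bar v)\le\frac{2\Lambda+\Gamma}{4N}\le\frac{\Gamma}{2N}.$$

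For sub-differentials, take the weights of Theorem 2. By Lemma 3(ii) and the inequality $h^*(\bar b)-\langle\bar b,v'\rangle\ge-h(v')$, the left side of (7) is at least

$$W\big(h(\bar v)-h(v')+\langle Kv',\bar v\rangle\big).$$

The right side of (7) equals $(2m\Lambda+\Gamma)/4$, and

$$W=\frac{N(m+1)}2-\frac{m(m-1)}4\ge\frac{m(2N-m)}4 .$$

This proves (3). The left side of (3) is at least $\langle s',\bar v-v'\rangle$ for every $s'\in T(v')$. Taking $m=N$ gives the upper bound in Theorem 2. □

Lemma 3(ii) telescopes function values, which are not available for a general triangle bounded operator. We replace them by inequality (2), applied at all dyadic time lags. The filter must be matched to that combination of inequalities.

**Lemma 4.** *Let $\nu\ge1$ and $\kappa>1$. Let $d$ be the least power of two with $d\ge\kappa^{50\nu}$, and put $\mathcal D:=\{1,2,4,\dots,d\}$. There exist $t\ge2\nu/d$ and real polynomials $\Phi,\Psi$ of degree $d$, with no zeros in the closed unit disc, such that*

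$$\Phi(1)=\Psi(1)=1,\qquad \Phi(0)=\kappa\Psi(0),$$

$$t\,\Phi(\zeta)\Psi(1/\zeta)=\Pi_t(\zeta):=t+1-\zeta+2\nu\sum_{l\in\mathcal D}\frac{2-\zeta^l-\zeta^{-l}}{l}. \tag{8}$$

**Proof.** Fix any $t>0$. On the unit circle $\operatorname{Re}\Pi_t\ge t$, so $\Pi_t$ has winding number zero. The polynomial $\zeta^d\Pi_t(\zeta)$ has degree $2d$ and does not vanish at $0$. By the argument principle, $d$ of its zeros $\zeta_l$ lie inside the circle and $d$ lie outside. Set

$$\Phi(\zeta):=\prod_{|\zeta_l|>1}\frac{\zeta_l-\zeta}{\zeta_l-1},\qquad \Psi(\zeta):=\prod_{|\zeta_l|<1}\frac{1-\zeta_l\zeta}{1-\zeta_l}.$$

Since $\Pi_t(1)=t$, these polynomials have all the required properties except possibly $\Phi(0)=\kappa\Psi(0)$.

Let $\sum_{k\ge0}\chi_k\zeta^k$ be the branch of $\log(\Phi/\Psi)$ that vanishes at $1$. It is holomorphic near the closed disc and has real coefficients. By (8),

$$\vartheta_t(\omega):=\arg\Pi_t(e^{-\mathrm i\omega})=-\sum_{k\ge1}\chi_k\sin k\omega .$$

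We have $\sum_{k\ge0}\chi_k=0$, and $\int_0^\pi\sin(k\omega)\cot(\omega/2)\,d\omega=\pi$ for $k\ge1$. Therefore

$$\log\frac{\Phi(0)}{\Psi(0)}=\frac1\pi\int_0^\pi\vartheta_t(\omega)\cot\frac\omega2\,d\omega. \tag{9}$$

Since $\operatorname{Im}\Pi_t(e^{-\mathrm i\omega})=\sin\omega$, we have $0\le\vartheta_t(\omega)\le(\sin\omega)/t$ on $[0,\pi]$. So (9) is continuous in $t$ and tends to $0$ as $t\to\infty$.

Now take $t=2\nu/d$ and $1/d\le\omega\le1$. Splitting the sum at $l=2/\omega$ gives

$$\sum_{l\in\mathcal D}\frac{2-2\cos l\omega}{l}\le\sum_{l\in\mathcal D}\min\Big\{l\omega^2,\frac4l\Big\}\le8\omega .$$

Hence $\operatorname{Re}\Pi_t(e^{-\mathrm i\omega})\le19\nu\omega$. As $\sin\omega\ge5\omega/6$, it follows that $\vartheta_t(\omega)\ge1/(25\nu)$. Also $\cot(\omega/2)\ge\pi/(2\omega)$ on this interval. So (9) is at least $(\log d)/(50\nu)\ge\log\kappa$. The intermediate value theorem gives the required $t$. □

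**Lemma 5.** *Let $M$ be maximal monotone and $\nu$-triangle bounded. There is $\theta_0\ge0$, depending only on $\nu$ and $\kappa$, such that Algorithm 3 satisfies*

$$\theta\langle b^0-b',v^0-v'\rangle+\sum_{k=1}^N\langle\hat b^k-b',\hat v^k-v'\rangle\ge0 \tag{10}$$

*for all inputs $p^k$, all $N$, all $\theta\ge\theta_0$ and all $(v',b')\in M$.*

**Proof.** For $\kappa=1$, this is monotonicity. The case $\kappa<1$ follows from the case $\kappa>1$ applied to $M^{-1}$. So let $\kappa>1$. Since $\Phi(1)=\Psi(1)=1$, we may translate the graph and assume $(v',b')=(0,0)$.

*Step 1: two-sided sequences.* Let $(v^k,b^k)_{k\in\mathbb Z}$ be any square-summable sequence in $M$. Put

$$C_l:=\sum_k\langle b^k,v^{k-l}\rangle,\qquad P_l:=C_0-C_l,\qquad E_l:=2C_0-C_l-C_{-l}.$$

Monotonicity gives $C_0\ge0$ and $E_l=\sum_k\langle b^k-b^{k-l},v^k-v^{k-l}\rangle\ge0$.

Apply (2) to the points with indices $k,k-l,k-2l$ and sum over $k$. This gives $P_{2l}-2P_l\le\nu(2E_l+E_{2l})$, that is,

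$$\frac{P_{2l}}{2l}-\frac{P_l}{l}\le\nu\Big(\frac{E_l}{l}+\frac{E_{2l}}{2l}\Big).$$

Next apply (2) to the points with indices $k,k-d$ and the point $(0,0)$, and sum over $k$:

$$-\frac{P_d}{d}\le\nu\,\frac{E_d+2C_0}{d}.$$

Add this inequality to the preceding ones for $l=1,2,4,\dots,d/2$. The left sides telescope to $-P_1$. Since $t\ge2\nu/d$, we obtain

$$tC_0+P_1+2\nu\sum_{l\in\mathcal D}\frac{E_l}{l}\ge0 .$$

The left side is $\Pi_t$ with each $\zeta^l$ replaced by $C_l$. By (8) and (5), it equals

$$t\sum_{i,i'}\phi_i\psi_{i'}C_{i-i'}=t\sum_{k\in\mathbb Z}\langle\hat b^k,\hat v^k\rangle .$$

Hence the last sum is nonnegative.

*Step 2: truncation.* Let $(v^k,b^k)_{k\le N}$ be a sequence in $M$ with finitely many nonzero terms. We claim that

$$\sum_{k\le N}\langle\hat b^k,\hat v^k\rangle\ge0. \tag{11}$$

Suppose first that $M$ is everywhere defined and Lipschitz continuous. For $k>N$, define $v^k$ by the recursion $\hat v^k=0$, and put $b^k:=M(v^k)$. Since $\Phi$ has no zeros in the closed disc, $v^k$ decays geometrically. So does $b^k$, because $M(0)=0$. Step 1 now gives (11).

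In general, $(M^{-1}+\varepsilon I)^{-1}$ is everywhere defined, Lipschitz continuous and $\nu$-triangle bounded. Apply (11) to its points $(v^k+\varepsilon b^k,b^k)$ and let $\varepsilon\downarrow0$.

*Step 3: the starting point.* In the sequence of Algorithm 3, replace the terms with $k\le-d$ by $(0,0)$. The filtered pairs with $k\ge1$ do not change. Those with $k\le0$ contribute $\theta_1\langle b^0,v^0\rangle$ to (11), where

$$\theta_1:=\sum_{l=0}^{d-1}(\phi_0+\dots+\phi_l)(\psi_0+\dots+\psi_l).$$

Since $\langle b^0,v^0\rangle\ge0$, (10) holds with $\theta_0:=\max\{\theta_1,0\}$. □

**Proof of the upper bound in Theorem 1(i).** By Lemma 1, all $M_j$ are $\nu$-triangle bounded. The case $N=1$ is covered by the bound $\Gamma/(2N)$. Let $N\ge2$, $N_0:=\lfloor N^{2/3}\rfloor$ and $N_1:=N-N_0$.

The first $N_0$ rounds find a point with small residual. Put

$$D_\lambda:=\operatorname{diag}(\lambda_jI),\qquad \tau:=\frac{\min_j\lambda_j}{\big(\max_j\lambda_j+1+\sum_ic_i\big)^2}.$$

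Starting from $z=0$, repeat the following step. Find $(v,b)\in M$ with $D_\lambda v+b=(D_\lambda-K)z$, put $s:=b+Kv\in T(v)$, and replace $z$ by $z-\tau s$.

We have $s=(D_\lambda-K)(z-v)$ and $\|K\|\le1+\sum_ic_i$. By monotonicity of $T$,

$$\langle s,z-v^*\rangle\ge\langle s,z-v\rangle=\langle D_\lambda(z-v),z-v\rangle\ge\tau\|s\|^2 .$$

So each step decreases $\|z-v^*\|^2$ by at least $\tau^2\|s\|^2$. Also $\|z-v\|\le\|s\|/\min_j\lambda_j$, so the points $v$ are uniformly bounded.

Let $(v^0,b^0,s^0)$ be the triple with the smallest $\|s\|$. Then $\|s^0\|\le\|v^*\|/(\tau\sqrt{N_0})$, and

$$\langle s^0,v^0-v'\rangle\le C'N_0^{-1/2}\qquad(v'\in\mathcal B),$$

where $C'$ depends only on the factors and the numbers in Assumption 1.

In the remaining $N_1$ rounds, run Algorithm 1 with $w_k\equiv1$. On block $j$, use Algorithm 3 started from $(v_j^0,b_j^0)$. Let $\theta$ be the largest of the constants $\theta_0$ of the blocks, and return

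$$\bar v:=\frac{\theta v^0+\sum_{k=1}^{N_1}\hat v^k}{\theta+N_1}.$$

Let $v'\in\mathcal B$ and $s'=b'+Kv'\in T(v')$. Sum (10) over the blocks and substitute $b'=s'-Kv'$. Using (6) and the skewness of $K$, we get

$$\begin{aligned}(\theta+N_1)\langle s',\bar v-v'\rangle&\le\theta\langle b^0+Kv',v^0-v'\rangle+\sum_{k=1}^{N_1}\langle\hat b^k+Kv',\hat v^k-v'\rangle\\&\le\theta\langle s^0,v^0-v'\rangle+\Lambda .\end{aligned}$$

Therefore

$$\operatorname{gap}(\bar v)\le\frac{\Lambda+\theta C'N_0^{-1/2}}{N-N_0}=\frac\Lambda N+O(N^{-4/3}).\qquad\square$$

## 5. Lower bounds

In this section, $Q_i=c_iI$ and $q=0$. We regard $\mathbb R^k$ as the span of $e_1,\dots,e_k$, with $\mathbb R^0=\{0\}$. We put $\mathbf 1:=e_1+\dots+e_{N+1}$ and write $N_X$ for the normal cone operator of a set $X$.

Call a system a *chain* if all its blocks act on the same Euclidean space, of dimension greater than $N$, Assumption 1 holds, and each $(\lambda_jI+M_j)^{-1}$ maps $\mathbb R^k$ into $\mathbb R^{k+1}$ for $0\le k<N$. For a linear isometry $V$ from that space into $\ell^2$, the corresponding *copy* of the chain has the operators

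$$M_j^V:=\{(Vv,Vb+\xi):\ (v,b)\in M_j,\ \xi\perp\operatorname{ran}V\}.$$

Their resolvents are $V(\lambda_jI+M_j)^{-1}V^*$. Every copy satisfies Assumption 1, and copies of sub-differentials are sub-differentials.

**Lemma 6.** *Suppose that a chain has a point $(v',s')\in T$ with $v'\in\mathcal B$ and $s_j'\perp\mathbb R^N$ for all $j$. Then every $N$-round method has $\operatorname{gap}(\bar v)\ge-\langle s',v'\rangle$ on some copy of the chain.*

**Proof.** Once the queries of round $k$ are known, choose the unit vector $Ve_k$ orthogonal to all queries so far and to $Ve_1,\dots,Ve_{k-1}$. After round $N$, choose the remaining columns in the same way, and also orthogonal to every block of $\bar v$.

A query $p$ of round $k$ then has $V^*p\in\mathbb R^{k-1}$. Its answer depends only on the first $k$ columns, so the construction is consistent. Finally,

$$\operatorname{gap}(\bar v)\ge\sum_j\langle Vs_j',\bar v_j-Vv_j'\rangle=-\langle s',v'\rangle.\qquad\square$$

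**Proof of the bound $\Lambda/(N+1)$.** Work in $\mathbb R^{N+1}$. Put $\gamma:=(N+1)^{-1/2}$, $d_0:=-e_1$, and $d_k:=e_k-e_{k+1}$ for $1\le k\le N$. Define

$$X:=\gamma\mathbf 1+\{d_k:k\text{ even}\}^\perp,\qquad Y:=\operatorname{span}\{d_k:k\text{ odd}\}.$$

Take $M_j=N_{r_jX}$ on the primal blocks and $M_j=N_Y$ on the dual blocks.

For every factor $\lambda$, the resolvent at $p$ is the projection of $p/\lambda$. The projection onto $r_jX$ resets the first coordinate and averages disjoint pairs of neighbouring coordinates. The projection onto $Y$ also couples only disjoint neighbouring pairs. Both map $\mathbb R^k$ into $\mathbb R^{k+1}$. Since $\mathbf 1\perp Y$, the point with primal blocks $r_j\gamma\mathbf 1$ and zero dual blocks is a zero of $T$ in $\mathcal B$. So this system is a chain for all factors at once.

Let $v'$ have the same primal blocks, and dual blocks $r_j\gamma\sum_{k\text{ odd}}d_k$. Then $v'\in\mathcal B$. Choose the normal vectors $G_j\gamma\sum_{k\text{ even}}d_k$ on the primal blocks and $G_j\gamma\mathbf 1$ on the dual blocks. The resulting $s'\in T(v')$ has zero dual blocks, and its primal blocks are

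$$G_j\gamma\sum_{k=0}^Nd_k=-G_j\gamma e_{N+1}.$$

Hence $-\langle s',v'\rangle=\gamma^2\Lambda=\Lambda/(N+1)$. Lemma 6 applies, and its proof is unaffected if the method chooses the factors. All operators used are sub-differentials, so they belong to every admissible class. □

**Proof of the lower bounds involving $\Gamma$.** Define $\Delta$ on $\mathbb R^{N+1}$ by $(\Delta\xi)_k:=\xi_k-\xi_{k-1}$, with $\xi_0:=0$. We use one of two sets of data.

| | $Z$ | $\delta$ | $g$ | $\tilde g$ |
|---|---|---|---|---|
| Theorem 1(ii) | $\Delta/2$ | $1/2$ | $e_{N+1}$ | $\mathbf 1$ |
| Theorem 2 | $\Delta^*\Delta/4$ | $1/(4(N+1))$ | $(1,2,\dots,N+1)/(N+1)$ | $g$ |

Now put $\gamma:=1/(2\sqrt{N+1})$ and $p^*:=\gamma\mathbf 1$. In both cases $Z$ is firmly nonexpansive and maps $\mathbb R^k$ into $\mathbb R^{k+1}$. Moreover,

$$Zp^*\in\mathbb R^1,\qquad Zg=Z^*\tilde g=\delta e_{N+1},\qquad g_{N+1}=1,\qquad \|p^*\|,\ \gamma\|g\|,\ \gamma\|\tilde g\|\le\tfrac12 .$$

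Let $\mathcal I$ be either the set of primal blocks or the set of dual blocks. The operator $K$ couples $\mathcal I$ only to its complement. We build two chains.

*First chain.* Let $\beta(p):=Z(p-p^*)$, and take

$$M_j:=\big\{\big(r_j(p-\beta(p)),\ \lambda_jr_j\beta(p)\big):p\in\mathbb R^{N+1}\big\}\quad(j\in\mathcal I),\qquad M_j:=N_{\{0\}}\quad(j\notin\mathcal I).$$

These operators are maximal monotone by Minty's theorem. For $j\in\mathcal I$, the point with parameter $p$ answers the query $\lambda_jr_jp$, so the resolvents have the chain property. The point with blocks $r_jp^*$ on $\mathcal I$ and $0$ elsewhere is a zero of $T$ in $\mathcal B$.

Take $p=p^*-\gamma g/2$. Then $\beta(p)=-\gamma\delta e_{N+1}/2$. The vector $p-\beta(p)=p^*-\gamma(I-Z)g/2$ has norm at most $1$, and its last coordinate is at least $\gamma/2$. Use this parameter on $\mathcal I$, and put $v_j'=s_j'=0$ elsewhere. This gives a point as in Lemma 6 with

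$$-\langle s',v'\rangle\ge\frac{\delta\gamma^2}{4}\sum_{j\in\mathcal I}\lambda_jr_j^2. \tag{12}$$

*Second chain.* For small $\varepsilon>0$, let $H:\mathbb R^{N+2}\to\mathbb R^{N+1}$ fix $\mathbb R^{N+1}$ and send $e_{N+2}$ to $\varepsilon\tilde g$. Put

$$\beta(p):=\tfrac12\big(H^*ZHp-Zp^*\big).$$

For small $\varepsilon$ we have $\|H\|^2\le2$, so $\beta$ is firmly nonexpansive. For $p\in\mathbb R^{N+1}$,

$$H^*ZHp=Zp+\varepsilon\delta p_{N+1}e_{N+2}.$$

Thus $\beta$ maps $\mathbb R^k$ into $\mathbb R^{k+1}$. Since $H(\tilde g-e_{N+2}/\varepsilon)=0$, the points $p(t):=p^*+t(\tilde g-e_{N+2}/\varepsilon)$ satisfy

$$\beta(p(t))=\varepsilon'e_{N+2}\quad\text{for all real }t,\qquad\text{where }\varepsilon':=\varepsilon\delta\gamma/2 .$$

Take

$$M_j:=\big\{\big(G_j\beta(p)/\lambda_j,\ G_j(p-\beta(p))\big):p\in\mathbb R^{N+2}\big\}\quad(j\in\mathcal I),\qquad M_j:=N_{\mathbb R^{N+1}}\quad(j\notin\mathcal I).$$

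For $j\in\mathcal I$, the point with parameter $p$ answers the query $G_jp$. So these operators are again maximal monotone, and their resolvents have the chain property.

Define $v(t)$ to have blocks $G_j\varepsilon'e_{N+2}/\lambda_j$ on $\mathcal I$ and $\pm r_j(p^*+t\tilde g)$ elsewhere. The sign is minus if $\mathcal I$ is primal and plus if it is dual. Then $(Kv(t))_j=-G_j(p^*+t\tilde g)$ on $\mathcal I$. Off $\mathcal I$, the block $(Kv(t))_j$ is a multiple of $e_{N+2}$, which the normal cone cancels. Using the parameter $p(t)$, we obtain $s(t)\in T(v(t))$ with

$$s_j(t)=-G_j\Big(\frac t\varepsilon+\varepsilon'\Big)e_{N+2}\quad(j\in\mathcal I),\qquad s_j(t)=0\quad(j\notin\mathcal I).$$

If $\varepsilon$ is small enough, then $\varepsilon\varepsilon'\le\gamma$ and $v(t)\in\mathcal B$ for $|t|\le\gamma$. The value $t=-\varepsilon\varepsilon'$ gives a zero of $T$. The value $t=\gamma$ gives a point as in Lemma 6 with

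$$-\langle s',v'\rangle\ge\frac{\delta\gamma^2}{2}\sum_{j\in\mathcal I}\frac{G_j^2}{\lambda_j}. \tag{13}$$

*Conclusion.* The two choices of $\mathcal I$ give four sums in (12) and (13), and one of them is at least $\Gamma/4$. By Lemma 6, every method has

$$\operatorname{gap}(\bar v)\ge\frac{\delta\gamma^2\Gamma}{16}=\frac{\delta\,\Gamma}{64(N+1)}$$

on a copy of one of these chains. This is the stated bound in each theorem. It remains to check that the operators lie in the required class.

For Theorem 2, $Z$ is symmetric. Each $\beta$ is then a nonexpansive gradient of a convex function, hence a proximity operator. So every $M_j$ is a sub-differential.

For Theorem 1(ii), each $M_j$ is maximal monotone with an affine graph in finite dimensions. Translate the graph so that it is linear, and let $P$ be the projection onto its domain $X$. Monotonicity gives $M_j(0)\subseteq X^\perp$, so $F:=PM_jP$ is a monotone matrix. By maximality $M_j=F+N_X$, and hence $M_j^V=VFV^*+N_{VX}$. The symmetric part of $F$ is the gradient of a convex function. Its skew part is a sum of matrices of the form $L^*JL$. Therefore $M_j^V\in\mathcal C$ whenever $J\in\mathcal C$.

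This completes the proofs of Theorems 1 and 2. □

## 6. Special cases

### 6.1. Convex minimization

Let $\bar A_i=\partial\bar f_i$, $A_i=\partial f_i$ and $B=\partial g$, and let Assumption 1 hold. Suppose that $f_i$ is $S_i$-Lipschitz and $g$ is $U$-Lipschitz. Put $F(x):=\sum_i(\bar f_i+f_i)(x_i)$, and let $\bar x$ be the primal part of $\bar v$.

In (3), take $m=N$ and $v'=(x^*,a',u')$ with $a_i'\in\partial f_i(\bar x_i)$ and $u'\in\partial g(Q\bar x-q)$. The Fenchel–Young inequality gives

$$F(\bar x)+g(Q\bar x-q)-F(x^*)-g(Qx^*-q)\le\frac{2\Lambda}N+\frac{\Gamma}{N^2}.$$

If instead $g$ is the indicator function of $\{0\}$, as in [11], we maximize over $\|u'\|\le U$. The same bound then holds for $F(\bar x)-F(x^*)+U\|Q\bar x-q\|$. The weights $w_k=(k+1)/2$ do not depend on $N$, so these estimates hold at every iteration of a single run.

### 6.2. Two operators

For $0\in\bar A(x)+A(x)$, delete the block $u$. All proofs remain valid. If the two factors are $\bar\alpha$ and $\alpha$, then

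$$\Lambda=RS,\qquad \Gamma=\max\{\bar\alpha R^2,S^2/\bar\alpha\}+\max\{\alpha R^2,S^2/\alpha\}.$$

For sub-differentials, any two factors in $[S/(NR),\,NS/R]$ therefore give an error of at most $4RS/N$. At the ends of this interval, the standard Douglas–Rachford bound is of order $RS$.

### 6.3. Operators without a potential

Let $M$ be $\mu$-strongly monotone and $L$-Lipschitz. Then

$$\langle b_1-b_2,v_2-v_3\rangle=\langle b_1-b_3,v_2-v_3\rangle-\mu_{23}\le\frac{L^2}{4\mu^2}\,\mu_{13}.$$

So Theorem 1(i) covers such operators with $L/\mu$ bounded, their sums with normal cones, and the inverses of these sums. An example is the nonsymmetric tridiagonal matrix in the third test problem of [7]. Its skew part, which is treated there as a separate operator, is not triangle bounded.

## 7. Relations to other splitting methods

The methods of [7,8] converge for arbitrary factors. Ryu [22] proved that, among two-operator schemes with fixed coefficients, one stored vector and one call to each resolvent, only Douglas–Rachford splitting with equal factors converges for all monotone operators. Nilsson, Åkerman and Giselsson [19] showed that sub-differentials permit unequal factors in this format; see also Santamaria [23]. These are the closest earlier results known to us that separate the two classes by their response to scaling. They concern the convergence of particular schemes. Theorem 1 concerns the speed of all methods in the model of Section 3, and it places the dividing line at the rotation.

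With constant weights and exact resolvents, Algorithm 1 is the Crank–Nicolson leapfrog scheme [12]. Equivalently, it consists of two interleaved, fully over-relaxed Chambolle–Pock iterations [4]. Its weights act as Halpern's anchoring [10]. The extrapolation in Algorithm 2 is of Nesterov type, as in Güler's accelerated proximal method [9] and accelerated ADMM [14]. Bounds of the shape $1/N+1/N^2$ are familiar when the second term comes from a smooth summand handled through its gradient [5]. Theorem 2 assumes no smoothness, and its second term measures the mismatch of the factors.

The factorization of a multiplier into two filters, and the truncation in Step 2 of Lemma 5, come from the stability theory of Zames and Falb [26]. Lessard, Recht and Packard [13] brought such multipliers into optimization. Formula (9) is a form of Bode's gain–phase relation. For vector-valued nonlinearities, the classical multipliers rely on a potential. The point of (8) is that it needs only three-point inequalities and still realizes every ratio $\kappa$. The preliminary phase in Section 4 is a projection-type step in the manner of [24].

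Lemma 6 is the usual resisting-oracle argument, and our chains are adapted from those in [17,20,21,25]. In particular, the first chain for $\Gamma$ rescales the known worst cases for a single resolvent.

## 8. Conclusions

For admissible classes, and in the model of Section 3, we have determined when the freedom of choosing scaling factors is asymptotically free of cost. The only obstruction is the rotation of the plane by a right angle. For sub-differentials, we have also found the cost for every number of rounds, up to absolute constants.

The results have limits. They concern gaps of averaged points, and we do not claim convergence of the iterates. The sharp constant refers to deterministic methods with parallel rounds. Algorithm 2 keeps only two vectors of filter memory per block. Algorithm 3 needs a memory of order $\max\{\kappa,\kappa^{-1}\}^{50\nu}$, so it shows what is possible rather than what is practical. For triangle bounded operators, the smallest sufficient memory and the exact number of rounds after which the mismatch stops mattering remain open.
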